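\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\IC}{\operatorname{Int}(\mathcal{C})}

\title{\LARGE \bf
Completeness of Locally Composite Control Lyapunov--Barrier\\
Functions for Generic CLF--CBF Pairs on Compact Safe Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which compatibility tests on a control Lyapunov function (CLF) $V$ and a control barrier function (CBF) $h$ guarantee safe stabilization by continuous static feedback. A test prescribes, away from the origin, which convex combinations of $\nabla V$ and $-\nabla h$ must satisfy the control Lyapunov decrease condition, and the prescription may vary with the state. We consider generic smooth pairs with a compact safe set in dimension at least three. If every control-affine system that passes a test has a control Lyapunov--barrier function (CLBF) of any form, we prove that every such system has one that is locally of the form $F(V,h)$. It is globally of this form when the joint level sets of $(V,h)$ are connected. Among tests that some system passes, those giving the guarantee are exactly the ones whose complement contains no conflict chain. When a chain is present, any system that passes can be changed on a set of arbitrarily small volume so that it keeps its CLF and CBF, still passes, and has no continuous safe stabilizer. An example shows that this can happen even though a safe feedback without undesired equilibria exists.
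\end{abstract}

\section{Introduction}\label{sec:introduction}

A control Lyapunov function (CLF) $V$ certifies that an equilibrium can be stabilized, and a control barrier function (CBF) $h$ certifies that a safe set can be kept invariant. Having both does not settle whether one feedback can do both jobs~\cite{mestres}. Designs based on quadratic programs or universal formulas therefore add a \textit{compatibility} condition, which asks for an input satisfying the two inequalities together~\cite{ames,ong,wanguniversal}.

A second approach merges $V$ and $h$ into a control Lyapunov--barrier function (CLBF)~\cite{romdlony,braun,mengliu}. It is related to the uniting and gradient-type merging of two CLFs~\cite{andrieu,grammatico,blanchini}. For compact safe sets, strict compatibility on the boundary is enough for such a merger~\cite{quartz,liu}. Wang and Krsti\'c~\cite{wang} studied \textit{composite} functions $W=F(V,h)$. They reduced the decrease condition to an inequality for the covector $dV-\kappa\,dh$, where $\kappa=-F_s/F_v$, and recovered $F$ from $\kappa$ by characteristics. Their weight must take a single value on each joint level set of $(V,h)$.

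These results give sufficient conditions on a given pair. The converse theorems in~\cite{mestres,quartz} produce some compatible pair from a safe stabilizer, but they do not say how much compatibility a \textit{given} pair must have. In particular, the joint-level-set restriction of~\cite{wang} could be an artifact of the form $F(V,h)$. One might hope to verify the weighted inequality with a freely state-dependent weight, and then obtain a CLBF by some other construction.

In this paper, we show that nothing can be gained in this way, beyond treating the connected components of a joint level set separately. We call a \textit{test} any compact set of state--weight pairs, away from the origin, at which the weighted inequality is required. A test is \textit{sound} if every control-affine system that passes it has a CLBF, which may depend on the system in any way. We work with smooth $V$ and $h$, a compact safe set and dimension $n\ge3$, under a regularity assumption that holds for generic pairs.

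Theorem~\ref{thm:main} shows that a sound test always yields a CLBF that is locally of the form $F(V,h)$, and globally so when the joint level sets are connected. It also characterizes the sound tests, among those that some system passes. Theorem~\ref{thm:alternative} is the corresponding alternative for one system. Either the system has a locally composite CLBF, or there are systems with the same $V$ and $h$, and with all conflicts arbitrarily near its own, that no continuous feedback stabilizes safely.

The question is modeled on the characterization of all valid Lyapunov inequalities for switched systems in~\cite{jungers}. The main work is the counterexample, which has to exclude every CLBF while $V$ remains a CLF and $h$ remains a CBF. Obstructions of Brockett type~\cite{kvalheim,desa} rest on zeros of vector fields. Ours also applies to systems whose undesired equilibria can all be removed. It combines the classical sign argument for feedback on a connected set of equilibria~\cite{sontagsussmann} with a closed loop along which a Lyapunov function would have to decrease, in the spirit of Carath\'eodory's accessibility argument and of~\cite{sullivan}. The positive direction uses the characteristics of~\cite{wang} and the Reeb stability theorem~\cite{thurston}.

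\section{Preliminaries and Problem Formulation}\label{sec:preliminaries}

\textit{Notation}: Smooth means $C^\infty$. Differentials are row vectors, so $L_fV=dV\,f$ and $L_gV=dV\,g$. Components are connected components. Neighborhoods are open, and are relative to the ambient set under consideration.

Consider
\begin{equation}\label{eq:system}
    \dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
with $m\ge1$, with $f$ and $g$ locally Lipschitz, and with $f(0)=0$. Throughout the paper, $n\ge3$ and $V,h:\R^n\to\R$ are fixed smooth functions. The safe set $\C:=\{h\ge0\}$ is compact, its interior $\IC=\{h>0\}$ is connected and contains the origin, and $V$ is positive definite on $\C$.

\begin{definition}[CLF--CBF Pair]\rm
$(V,h)$ is a \textit{CLF--CBF pair} for \eqref{eq:system} if
\begin{align}
    L_gV(x)=0&\implies L_fV(x)<0, && x\in\C\setminus\{0\},\label{eq:clf}\\
    L_gh(x)=0&\implies L_fh(x)>0, && x\in\partial\C.\label{eq:cbf}
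\end{align}
\end{definition}

By compactness, these are the definitions of~\cite{wang} restricted to $\C$. They force $dV\ne0$ on $\C\setminus\{0\}$ and $dh\ne0$ on $\partial\C$, so $\C$ is a smooth manifold with boundary. From now on, a \textit{system} means one for which $(V,h)$ is a CLF--CBF pair.

\begin{definition}[CLBF {\cite{wang}}]\rm
A \textit{CLBF} is a positive definite $C^1$ function $W$ on $\IC$ that has compact sublevel sets and satisfies
\begin{equation}\label{eq:decrease}
    L_gW(x)=0\implies L_fW(x)<0,\quad x\in\IC\setminus\{0\}.
\end{equation}
\end{definition}

A \textit{continuous safe stabilizer} is a feedback, continuous on $\IC\setminus\{0\}$, under which the origin is stable and all solutions from $\IC$ remain in $\IC$ and converge to the origin. One exists if and only if a CLBF exists. Sontag's formula~\cite{sontag} gives one direction. For the other, rescale time so that the closed-loop field is continuous at the origin, and apply the converse Lyapunov theorem on $\IC$~\cite{kurzweil,teel}.

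To compactify the weight $\kappa\in[0,\infty]$ of~\cite{wang}, put $\theta=\kappa/(1+\kappa)$ and
\begin{equation}\label{eq:omega}
    \omega_\theta:=(1-\theta)\,dV-\theta\,dh,\qquad\theta\in[0,1].
\end{equation}
A pair $(x,\theta)\in(\C\setminus\{0\})\times[0,1]$ is a \textit{conflict} if
\begin{equation}\label{eq:conflict}
    \omega_\theta(x)g(x)=0\quad\text{and}\quad\omega_\theta(x)f(x)\ge0.
\end{equation}
Conditions \eqref{eq:clf}--\eqref{eq:cbf} say that no conflict has $\theta=0$, and that no conflict over $\partial\C$ has $\theta=1$. The \textit{conflict set} $\B$ consists of all conflicts together with $\{0\}\times[0,1]$. It is compact.

\begin{definition}[Compatibility Test]\rm
A \textit{test} is a compact set $\T\subset(\C\setminus\{0\})\times[0,1]$. A system \textit{passes} $\T$ if $\B\cap\T=\emptyset$. The test is \textit{sound} if every system that passes it has a CLBF.
\end{definition}

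For example, a system passes $S\times[0,1]$ exactly when every $x\in S$ admits an input with $\dot V<0<\dot h$~\cite[Lemma~3]{liu}. An input with $\dot V<-\alpha$ and $\dot h>-\alpha_h$ rules out the conflicts with $\theta\alpha_h\le(1-\theta)\alpha$. The graph of a continuous weight over a compact set not containing the origin is also a test. Tests impose nothing near the origin, where the constraint is inactive and \eqref{eq:clf} already gives stabilizability.

\begin{definition}[Locally Composite CLBF]\label{def:composite}\rm
A CLBF $W$ is \textit{locally composite} if:
\begin{enumerate}
    \item near each point of $\IC$, $W=F(V,h)$ for a smooth function $F(v,s)$ with $F_v>0$ and $F_s\le0$;
    \item $W=V$ near the origin;
    \item $dW$ is a positive multiple of $\omega_{\vartheta(x)}$, where $\vartheta:\C\to[0,1]$ is continuous, vanishes near the origin, and equals $1$ on $\partial\C$.
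\end{enumerate}
It is \textit{composite} if one function $F$ serves on all of $\IC$.
\end{definition}

\textit{Problem Statement}: Find all sound tests, and decide whether any of them certifies a system that has no locally composite CLBF.

\section{Conflict Chains}\label{sec:chains}

\subsection{Chains and Joint Level Sets}

Write $\Phi:=(V,h)$. For $x\in\C$, let $\Sigma_x$ be the component of $x$ in the joint level set $\Phi^{-1}(\Phi(x))\subset\C$. In particular, $\Sigma_0=\{0\}$.

\begin{definition}[Conflict Chain]\rm
Let $\U$ be open in $\C\times[0,1]$. For components $\U'$ and $\U''$ of $\U$, write $\U'\to\U''$ if there are $(x,\theta)\in\U'$ and $(x',\theta')\in\U''$ with
\begin{equation}\label{eq:jump}
    x'\in\Sigma_x\quad\text{and}\quad\theta'\le\theta.
\end{equation}
A \textit{conflict chain} in $\U$ is a sequence of components $\U_0\to\dots\to\U_r$, $r\ge0$, such that $\U_0$ meets $\partial\C\times[0,1]$ and $\U_r$ meets $\C\times\{1\}$.
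\end{definition}

The definition comes from the weight $\vartheta$ of a locally composite CLBF. This weight lies above all conflicts at the boundary, cannot cross a conflict, and is constant on each $\Sigma_x$. A chain made of actual conflicts would therefore push it above $1$. A general CLBF has no such weight, so a different argument is needed to exclude it.

Let $\M$ be the open set on which $dV$ and $dh$ are linearly independent. It does not contain the origin. The obstruction below uses the following regularity of the pair.

\begin{assumption}\label{ass:regular}\rm
(a) The set $\C\setminus\M$ lies in a countable union of submanifolds of dimension at most $n-2$. (b) If $x\in\IC$ and $x'\in\Sigma_x$, then there are points arbitrarily close to $x$ and to $x'$ that are joined by a path in $\M$ on which $\Phi$ is constant.
\end{assumption}

A generic smooth map to the plane has only folds and cusps as singular points. Moreover, each of its level sets contains either at most one singular point, or exactly two folds whose curves of critical values cross transversally~\cite{gg,saeki}. We call the pair \textit{generic} if $\Phi$ has these properties on a neighborhood of $\C$ with the origin removed.

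\begin{lemma}[Generic Pairs]\label{lem:generic}
Every generic pair satisfies Assumption~\ref{ass:regular}.
\end{lemma}

\begin{proof}
The singular set is a curve together with the origin, which gives (a). If $\Sigma_x$ is a point, (b) follows from (a) by using a constant path. Otherwise, it suffices to approximate $\Sigma_x$, in the Hausdorff distance, by components of level sets that lie in $\M$. Outside small balls about its singular points, $\Phi$ is a trivial fibration near $\Sigma_x$. Hence only the pieces inside these balls need attention.

Near a cusp, the level sets are $\{z^3+tz+Q(\zeta)=c\}$, with $(t,c)$ fixed and $Q$ a nondegenerate quadratic form. For $t>0$ they are regular graphs over $\zeta$, so they are connected.

Near a fold, the level sets are $\{Q(\zeta)=c\}$ with $\zeta\in\R^{n-1}$. Here $Q$ is indefinite, because $\Sigma_x$ is not a point. For $n\ge4$, one sign of $c$ gives a connected set. For $n=3$, the two signs resolve a crossing of two curves in the two possible ways. If one resolution disconnects $\Sigma_x$, the other does not, because a finite graph with even degrees has no bridge. When there are two folds, transversality allows the two signs to be chosen one after the other.
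\end{proof}

\subsection{An Obstruction to Safe Stabilization}

We first describe a compact surface on which a CLBF will be unable to attain a minimum. In the cylinder $(\R/4\mathbb Z)\times\R$, let
\begin{align*}
    K_1&:=\{(t,\sigma):0\le t\le1,\ 6t-4\le\sigma\le3\},\\
    K_2&:=\{(t,\sigma):1\le t\le2,\ 1\le\sigma\le3\}.
\end{align*}
Let $K_3$ and $K_4$ be their images under $(t,\sigma)\mapsto(t+2,-\sigma)$, and let $K$ be the union of the four pieces. Denote by $P^+$ the slanted side $\sigma=6t-4$ of $K_1$, and by $P^-$ its image in $K_3$. Denote by $P^0$ the union of those sides of the four pieces on which $\sigma$ is constant. The sets $P^+$, $P^-$ and $P^0$ are pairwise disjoint.

\begin{lemma}[Endless Descent]\label{lem:descent}
No $C^1$ function $w$ defined near $K$ has all of the following properties:
\begin{enumerate}
    \item $w_\sigma<0$ on $P^+$ and $w_\sigma>0$ on $P^-$;
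    \item $w_t<0$ on $P^0$;
    \item $w_t<0$ at every point of $K$ where $w_\sigma=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The last slice of each piece lies in the first slice of the next one:
\begin{gather*}
    [2,3]\subset[1,3],\qquad[1,3]\subset[-3,4],\\
    [-3,-2]\subset[-3,-1],\qquad[-3,-1]\subset[-4,3].
\end{gather*}
Hence a minimizer $(t,\sigma)$ of $w$ on $K$ belongs to some $K_j$ with $j-1\le t<j$. On $P^+$ or $P^-$, changing $\sigma$ toward the inside of $K_j$ lowers $w$, by 1). On a side of $K_j$ where $\sigma$ is constant, increasing $t$ lowers $w$, by 2). In the remaining case $\sigma$ is interior to its slice, so $w_\sigma=0$, and increasing $t$ lowers $w$ by 3). Each case contradicts minimality.
\end{proof}

\begin{lemma}[A Figure-Eight Ribbon]\label{lem:ribbon}
For every $\delta>0$ there is a smooth embedding $\iota=(a,y,z)$ of a neighborhood of $K$ into $\R^3$ such that, on $K$:
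\begin{enumerate}
    \item $|a|\le5\delta$, $|y|\le5\delta$ and $|z|\le1$;
    \item $\iota_\sigma=\delta(\partial_a+z\,\partial_y)$, $a_t=0$ and $y_t<0$;
    \item $\iota(P^\pm)$ contains $(0,0,\pm1)$, and $z=\pm1$ on $\iota(P^\pm)$ and on the part of $\iota(K)$ near that point.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth function $q$ with $q=1$ on $[0,1]$, $q'<0$ on $(1,2)$ and $q(t+2)=-q(t)$. Choose a smooth $2$-periodic function $p$ with $p'<0$ on $[0,1]$ and $p(2/3)=0$. Set
\begin{equation}\label{eq:ribbon}
    \iota(t,\sigma):=\bigl(\delta\sigma,\ \delta[\sigma q(t)+\epsilon p(t)],\ q(t)\bigr).
\end{equation}
On $K$ we have $\sigma q'(t)\le0$, with equality only for $t\in[0,1]\cup[2,3]$, and there $p'<0$. By compactness, $y_t=\delta(\sigma q'+\epsilon p')<0$ on $K$ for small $\epsilon>0$. This gives 1) and 2), and shows that $\iota$ is an immersion on $K$.

The coordinate $a$ determines $\sigma$. If $|z|<1$, the sign of $\sigma$ decides between $t\in(1,2)$ and $t\in(3,4)$, and then $z$ determines $t$. If $z=1$ or $z=-1$, then $t\in[0,1]$ or $t\in[2,3]$, respectively, and $y$ determines $t$. Thus $\iota$ is injective on the compact set $K$, so it embeds a neighborhood of $K$. Finally, the points $(2/3,0)\in P^+$ and $(8/3,0)\in P^-$ are mapped to $(0,0,\pm1)$, and $q$ is constant near them.
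\end{proof}

\begin{proposition}[Chain Obstruction]\label{prop:obstruction}
Let Assumption~\ref{ass:regular} hold. Suppose that a neighborhood $\U$ of the conflict set of a system $(f,g)$ contains a conflict chain. Then, for every $\varepsilon>0$, there is a system $(\tilde f,\tilde g)$, with the same number of inputs and the same CLF--CBF pair, such that:
\begin{enumerate}
    \item it equals $(f,g)$ outside a compact set that has volume less than $\varepsilon$ and does not contain the origin;
    \item its conflict set lies in $\U$;
    \item it has no CLBF.
\end{enumerate}
It is smooth if $(f,g)$ is smooth.
\end{proposition}

\begin{proof}
\textit{Step 1: An arc from the boundary to the boundary.}
Take a shortest chain $\U_0\to\dots\to\U_r$. Only $\U_0$ meets $\partial\C\times[0,1]$, so the states in \eqref{eq:jump} are interior. The components are open. For $i=1,\dots,r$, Assumption~\ref{ass:regular}(b) therefore gives points
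\begin{equation*}
    (x_i^+,\theta_i^+)\in\U_{i-1},\quad(x_i^-,\theta_i^-)\in\U_i,\quad0<\theta_i^-<\theta_i^+<1,
\end{equation*}
with $x_i^+$ and $x_i^-$ joined by a path in $\M\cap\IC$ on which $\Phi$ is constant. In $\M$, the level sets of $\Phi$ are manifolds of dimension $n-2\ge1$. Moving $x_i^-$ slightly if it equals $x_i^+$, we may take the path to be a smooth embedded arc $J_i$. Sliding these arcs to nearby level sets makes the values $\Phi(J_i)$ distinct, so the arcs are disjoint.

By Assumption~\ref{ass:regular}(a), $\M\cap\partial\C$ is dense in $\partial\C$. Choose $(b,\theta_b)\in\U_0$ with $b\in\M\cap\partial\C$ and $0<\theta_b<1$, and choose another point $b'\in\M\cap\partial\C$. Take a short arc starting at $b$ along which $(\dot V,\dot h)=(\theta_b,1-\theta_b)$, and a short arc ending at $b'$ along which $(\dot V,\dot h)=(2,-1)$. Apart from $b$ and $b'$, both lie in $\IC$.

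The set $\widehat\U:=\U\cup(\C\times(1,\infty))$ is open in $\C\times[0,\infty)$. The components $\U_i$ are path connected, and $\U_r$ is joined to $\C\times\{2\}$ within $\widehat\U$. We can thus connect the pieces above in order, by paths in $\widehat\U$ with $\theta>0$ whose states lie in $\IC$. By Assumption~\ref{ass:regular}(a), a small perturbation puts these states in $\M$. Since $n\ge3$, a further small perturbation, which keeps the prescribed pieces fixed, makes the path of states an embedding~\cite[Ch.~2--3]{hirsch}.

The result is a smooth embedded arc $\Gamma\subset\M\cap\C$ from $b$ to $b'$ that meets $\partial\C$ only at its ends. It consists of consecutive closed subarcs
\begin{equation*}
    E_0,\ J_1,\ E_1,\ \dots,\ J_r,\ E_r.
\end{equation*}
Each $E_i$ carries a smooth function $\theta>0$ with $(x,\theta(x))\in\widehat\U$. By prescribing short extensions of the $J_i$ before connecting, we also arrange that:
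\begin{itemize}
    \item $\Phi$ is constant on a neighborhood of $J_i$ in $\Gamma$;
    \item $\theta=\theta_i^+$ on $E_{i-1}$ near $x_i^+$, and $\theta=\theta_i^-$ on $E_i$ near $x_i^-$;
    \item $\theta=\theta_b$ near $b$ and $\theta=2$ near $b'$, so that near both ends the velocity of $\Gamma$ gives $(\dot V,\dot h)=(\theta,1-\theta)$.
\end{itemize}

\textit{Step 2: Replacing each $J_i$ by a ribbon.}
Let $\bar\theta:=(\theta_i^++\theta_i^-)/2$ and $\Delta:=(\theta_i^+-\theta_i^-)/2>0$. Define affine functions $a$ and $y$ of $(V,h)$, vanishing on $J_i$, by
\begin{equation}\label{eq:coordinates}
    dV=\bar\theta\,da+\Delta\,dy,\qquad dh=da-dV.
\end{equation}
Because $\Phi$ is a submersion along the arc $J_i$, they extend to coordinates $(a,y,z,\zeta)$, $\zeta\in\R^{n-3}$, on a thin box about $J_i$. We choose the coordinates so that $\Gamma$ meets the box in the $z$-axis, $J_i$ is the segment $|z|\le1$, and $x_i^\pm$ has $z=\pm1$. The boxes are taken pairwise disjoint and inside $\M\cap\IC$.

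For small $\delta$, place the ribbon of Lemma~\ref{lem:ribbon} in the slice $\zeta=0$ of the $i$th box, and call its embedding $\iota^i$. The segment $\iota^i(P^\pm)$ passes through $x_i^\pm$, and we set $\theta:=\theta_i^\pm$ on it. For small $\delta$, the points $(x,\theta(x))$ over these segments lie in $\U$. Let
\begin{equation*}
    E_i^*:=\iota^i(P^-)\cup E_i\cup\iota^{i+1}(P^+),\qquad E:=\bigcup_{i=0}^rE_i^*,
\end{equation*}
where undefined terms are omitted. Each $E_i^*\cap\IC$ is connected. The ribbon $\iota^i(K)$ meets the arcs $E_j$ only at $x_i^\pm$, so $\iota^i(P^0)$ is disjoint from $E$.

There are smooth vector fields $Z$ and $Y$ on $\M$ such that
\begin{align}
    &L_ZV<0<L_Zh&&\text{on }\M,\label{eq:Z}\\
    &Z=\iota^i_t,\quad Y=\iota^i_\sigma/\delta&&\text{on }\iota^i(K),\label{eq:tangent}\\
    &(L_YV,L_Yh)=(\theta,1-\theta)&&\text{on }E,\label{eq:Y}
\end{align}
and such that $Y$ is the velocity of $\Gamma$ near its two ends. These conditions are convex at each point, so by a partition of unity it suffices to meet them locally.

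Away from the ribbons this is possible because $\Phi$ is a submersion, and near the ends of $\Gamma$ it follows from Step~1. On a ribbon, $a_t=0$ and $y_t<0$, so \eqref{eq:coordinates} shows that $\iota^i_t$ satisfies \eqref{eq:Z}. Any smooth extension of it does so nearby. On $\iota^i(P^\pm)$ we have $\iota^i_\sigma/\delta=\partial_a\pm\partial_y$, which satisfies \eqref{eq:Y} by \eqref{eq:coordinates}. Near the junction $x_i^\pm$, the field $\partial_a\pm\partial_y$ meets both requirements on $Y$, by Lemma~\ref{lem:ribbon} and because $\theta$ is constant there.

\textit{Step 3: The modified system.}
The union $X$ of $E$ and the ribbons is a compact subset of $\M$ of volume zero. Choose a smooth function $\chi:\R^n\to[0,1]$ that equals $1$ near $X$ and has compact support in $\M$ of volume less than $\varepsilon$. Choose a smooth $\rho\ge0$ whose zero set is $E$. Choose a smooth $\beta\ge0$, supported in $\{\chi=1\}$, that equals $1$ on $E$ and $0$ on every $\iota^i(P^0)$. With $e_1$ the first coordinate vector of $\R^m$, define
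\begin{equation}\label{eq:modified}
    \tilde f:=(1-\chi)f+\chi\rho Z,\qquad\tilde g:=(1-\chi)g+\beta Ye_1^\top.
\end{equation}
This gives 1).

Let $(x,\theta')$ be a conflict of \eqref{eq:modified}. By \eqref{eq:Z}, $\omega_{\theta'}Z<0$ on $\M$. If $\chi(x)<1$, then $\beta(x)=0$. Hence $\omega_{\theta'}g=0$ and $(1-\chi)\omega_{\theta'}f\ge-\chi\rho\,\omega_{\theta'}Z\ge0$, so $(x,\theta')$ is a conflict of $(f,g)$. If $\chi(x)=1$, then $\rho\,\omega_{\theta'}Z\ge0$ forces $x\in E$. There, \eqref{eq:Y} gives
\begin{equation*}
    \omega_{\theta'}\tilde g=(\theta(x)-\theta')\,e_1^\top,
\end{equation*}
so $\theta'=\theta(x)\le1$ and $(x,\theta')\in\U$. This proves 2). Since $\theta>0$ on $E$ and $\theta\ne1$ at $b$ and $b'$, conditions \eqref{eq:clf} and \eqref{eq:cbf} continue to hold.

\textit{Step 4: No CLBF exists.}
Suppose that $W$ is a CLBF for \eqref{eq:modified}. On $E$ we have $\tilde f=0$, so \eqref{eq:decrease} forces $L_YW\ne0$ on $E\cap\IC$. Hence $L_YW$ has a constant sign on each $E_i^*\cap\IC$.

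Near $b$, the arc $E_0$ is an integral curve of $Y$ that leaves $\partial\C$. Since $W\to\infty$ at $\partial\C$, the sign on $E_0^*$ is negative. Near $b'$, the arc $E_r$ is an integral curve of $Y$ that arrives at $\partial\C$, so the sign on $E_r^*$ is positive. For $r=0$ this is already a contradiction. Otherwise there is an index $i$ for which the sign is negative on $E_{i-1}^*$ and positive on $E_i^*$.

Put $w:=W\circ\iota^i$. Then $w_\sigma<0$ on $P^+$ and $w_\sigma>0$ on $P^-$. On the ribbon, \eqref{eq:tangent} and \eqref{eq:modified} give
\begin{equation*}
    L_{\tilde f}W=\rho\,w_t,\qquad L_{\tilde g}W=\delta^{-1}\beta\,w_\sigma\,e_1^\top.
\end{equation*}
By \eqref{eq:decrease}, $w_t<0$ wherever $w_\sigma=0$ or $\beta=0$, and in particular on $P^0$. This contradicts Lemma~\ref{lem:descent}.
\end{proof}

\section{Construction and Completeness of CLBFs}\label{sec:construction}

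\subsection{Construction in the Absence of Chains}

The next result does not need Assumption~\ref{ass:regular}. We use two classical facts. First, the small level sets of a smooth Lyapunov function about an equilibrium in $\R^n$ have the homotopy type of the sphere $S^{n-1}$~\cite{wilson}. Second, consider a smooth transversely oriented codimension-one foliation of a compact connected manifold whose boundary is a nonempty union of leaves. If some compact leaf is simply connected, then the leaves are the fibers of a smooth fibration over $[0,1]$. This is the global Reeb stability theorem; see~\cite[Theorem~1]{thurston}.

\begin{proposition}[Construction]\label{prop:construction}
If some neighborhood $\U$ of the conflict set of a system contains no conflict chain, then the system has a locally composite CLBF. If all joint level sets in $\C$ are connected, it has a composite CLBF.
\end{proposition}

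\begin{proof}
\textit{Step 1: Splitting the conflicts.}
Let $\U^-$ be the union of the components of $\U$ that can be reached by zero or more arrows from a component meeting $\partial\C\times[0,1]$. The sets $\B^-:=\B\cap\U^-$ and $\B^+:=\B\setminus\U^-$ are compact, because all components are open. The set $\B^+$ has no point over $\partial\C$. Since there is no chain, $\U^-$ has no point with $\theta=1$. It therefore misses the connected set $\{0\}\times[0,1]$. By \eqref{eq:jump},
\begin{equation}\label{eq:order}
    (x,\theta)\in\B^-,\ (x',\theta')\in\B^+,\ x'\in\Sigma_x\implies\theta<\theta'.
\end{equation}

Say that $c\in[0,1]$ \textit{separates at} $x\ne0$ if $\theta<c$ for all $(x,\theta)\in\B^-$ and $c<\theta$ for all $(x,\theta)\in\B^+$. The separating values form an interval, and none of them is a conflict at $x$.

For each set $\Sigma=\Sigma_x$, some constant $c_\Sigma\in[0,1)$ separates at all nonzero states near $\Sigma$. If $\B^-$ has no point over $\Sigma$, it has none nearby, and $c_\Sigma=0$ works by \eqref{eq:clf}. Otherwise, use \eqref{eq:order} to choose $c_\Sigma<1$ strictly above the weights of $\B^-$ over $\Sigma$ and strictly below those of $\B^+$ over $\Sigma$. By compactness, this choice works nearby as well.

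\textit{Step 2: A smooth separating weight.}
Let $N_\Sigma$ be the component containing $\Sigma$ of the set
\begin{equation}\label{eq:preimage}
    \{x\in\C:|\Phi(x)-\Phi(\Sigma)|<\delta\}.
\end{equation}
It is open in $\C$. As $\delta\to0$, the closures of these components decrease to a connected subset of one joint level set, and hence to $\Sigma$. Fix $\delta=\delta_\Sigma$ so that $c_\Sigma$ separates on $N_\Sigma\setminus\{0\}$. If $\Sigma\ne\{0\}$, require also $\delta_\Sigma<V(\Sigma)/2$.

Take a smooth bump function on the plane that is positive at $\Phi(\Sigma)$ and is supported in the open disc of radius $\delta_\Sigma$ about this point. Let $\psi_\Sigma$ be its composition with $\Phi$ on $N_\Sigma$, and zero elsewhere. Near every point of $\C$, $\psi_\Sigma$ is a smooth function of $(V,h)$. Finitely many of these functions have a positive sum on $\C$. Summing over them, define
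\begin{equation}\label{eq:theta0}
    \vartheta_0:=\frac{\sum c_\Sigma\psi_\Sigma}{\sum\psi_\Sigma}.
\end{equation}
Then $0\le\vartheta_0<1$, the value $\vartheta_0(x)$ separates at every $x\ne0$, and $\vartheta_0=0$ near the origin.

Choose $\eta>0$ such that $2\eta<h(0)$ and $\B^+$ has no point over $\{h\le2\eta\}$. On that set, a separating value remains separating when it is increased. Fix a smooth function $\chi:\R\to[0,1]$ with $\chi(s)=1$ for $s\le\eta$ and $\chi(s)=0$ for $s\ge2\eta$.

\textit{Step 3: Connected joint level sets.}
In this case the whole set \eqref{eq:preimage} shrinks to $\Sigma$, and we use it as $N_\Sigma$. Then $\vartheta_0=\Theta(V,h)$ for a smooth $\Theta:\R^2\to[0,1)$, which we may take to have compact support and to vanish near $(0,h(0))$. For $s>0$, set
\begin{equation}\label{eq:kappa}
    \kappa(v,s):=\frac{\Theta(v,s)}{1-\Theta(v,s)}+\frac{\chi(s)}{s}.
\end{equation}
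The solution $\xi(\tau;s,v)$ of $d\xi/d\tau=\kappa(\xi,\tau)$ with $\xi(s;s,v)=v$ exists for all $\tau>0$. As in~\cite[Theorem~1]{wang}, the function $F(v,s):=\xi(h(0);s,v)$ is smooth and satisfies $F_v>0$ and $F_s=-\kappa F_v$. Also, $F=v$ near $(0,h(0))$, and $F\ge v+\ln(\eta/s)$ for $s<\eta$.

Thus $W:=F(V,h)$ has compact sublevel sets and equals $V$ near the origin. Its weight $\kappa/(1+\kappa)$ separates at every nonzero state and tends to $1$ at $\partial\C$, so \eqref{eq:decrease} holds. By \eqref{eq:decrease}, $W$ has no nonzero critical point. Its minimum is therefore attained only at the origin, and $W$ is a composite CLBF.

\textit{Step 4: The general case.}
Put $\vartheta_1:=\chi(h)+(1-\chi(h))\vartheta_0$ and $\omega:=\omega_{\vartheta_1(x)}$. Since $\vartheta_1$ separates, $\omega\ne0$ on $\C\setminus\{0\}$. Locally, $\omega$ is the pullback by $\Phi$ of a nowhere vanishing one-form on the plane, and such a form has a local integrating factor. Hence, near each nonzero state,
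\begin{equation}\label{eq:local}
    \omega=\mu\,d(G\circ\Phi),\qquad\mu>0,\quad G_v\ge0\ge G_s.
\end{equation}
So $\ker\omega$ defines a smooth transversely oriented foliation of $\C\setminus\{0\}$. Its leaves are level sets of $V$ near the origin and level sets of $h$ near $\partial\C$.

Take $\epsilon>0$ so small that $\vartheta_1=0$ on $\C\cap\{V\le2\epsilon\}$. The compact manifold $M:=\C\cap\{V\ge\epsilon\}$ is connected, since $\C\setminus\{0\}$ retracts onto it along the gradient lines of $V$. Its boundary is a union of leaves. The leaf $S:=\C\cap\{V=\epsilon\}$ is simply connected, because $n\ge3$. Reeb stability gives a smooth submersion $W_0:M\to[0,1]$ whose fibers are the leaves, with $W_0=0$ on $S$ and $W_0=1$ on $\partial\C$. The differential $dW_0$ is a positive multiple of $\omega$ on $S$, and hence on all of $M$.

Near $S$, $W_0$ is an increasing function of $V$. Near $\partial\C$, it is a decreasing function of $h$. Compose it with an increasing diffeomorphism $[0,1)\to[\epsilon,\infty)$ to obtain a function $W_1$ that equals $V$ near $S$ and $-\ln h$ near $\partial\C$. Extend $W_1$ by $V$ inside $S$. Then $W_1$ is positive definite and has compact sublevel sets. Moreover, $dW_1=\lambda\omega$ with $\inf\lambda>0$ and $\lambda=1/h$ near $\partial\C$. By \eqref{eq:local}, near each nonzero state $W_1$ is a function of $G\circ\Phi$ with positive derivative.

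Finally, let $W:=(W_1+\nu V)/(1+\nu)$ with $\nu>0$. Its local representations satisfy $F_v>0\ge F_s$, and $dW$ is a positive multiple of $\omega_\vartheta$, where
\begin{equation*}
    \vartheta:=\vartheta_1\,\frac{\lambda}{\lambda+\nu}.
\end{equation*}
This weight extends continuously by $1$ to $\partial\C$. It is at most $\vartheta_1$, so it lies below $\B^+$ at nonzero states. It converges uniformly to $\vartheta_1$ as $\nu\to0$, so for small $\nu$ it lies above the compact set $\B^-$. Thus $\vartheta$ separates, and $W$ is a locally composite CLBF.
\end{proof}

\subsection{Completeness}

\begin{theorem}[Completeness of Composition]\label{thm:main}
Let Assumption~\ref{ass:regular} hold, as it does for every generic pair. Let $\T$ be a test that at least one system passes. The following statements are equivalent:
\begin{enumerate}
    \item[(i)] $\T$ is sound; that is, every system that passes $\T$ has a CLBF, or equivalently a continuous safe stabilizer;
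    \item[(ii)] every system that passes $\T$ has a locally composite CLBF;
    \item[(iii)] $(\C\times[0,1])\setminus\T$ contains no conflict chain.
\end{enumerate}
If all joint level sets in $\C$ are connected, the CLBF in (ii) can be taken of the form $W=F(V,h)$ on all of $\IC$, with $F$ smooth, $F_v>0$ and $F_s\le0$.
\end{theorem}

\begin{proof}
The complement $\U$ of $\T$ is a neighborhood of the conflict set of every system that passes. Proposition~\ref{prop:construction} shows that (iii) implies (ii), and also gives the last assertion. Clearly (ii) implies (i). If (iii) fails, apply Proposition~\ref{prop:obstruction} to a system that passes. The resulting system also passes and has no CLBF, so (i) fails.
\end{proof}

Statement (i) puts no restriction on how the feedback is designed, and the design may use the full model. Nevertheless, whenever (i) holds, Sontag's formula applied to the function in (ii) gives a safe stabilizer of the form $u=-\gamma(x)(L_gV-\kappa L_gh)^\top$. Here $\gamma\ge0$, and $\kappa\ge0$ is locally a function of $(V,h)$.

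\begin{theorem}[Alternative for a Given System]\label{thm:alternative}
Let Assumption~\ref{ass:regular} hold. For every system, exactly one of the following is true:
\begin{enumerate}
    \item[(a)] the system has a locally composite CLBF;
    \item[(b)] for every neighborhood $\U$ of its conflict set $\B$ and every $\varepsilon>0$, there is a system with the same CLF--CBF pair and with conflict set in $\U$ that has no continuous safe stabilizer, and that agrees with the given system near the origin and outside a set of volume less than $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
If some neighborhood of $\B$ contains no chain, Proposition~\ref{prop:construction} gives (a). Otherwise, Proposition~\ref{prop:obstruction} gives (b).

Now suppose that (a) holds, with CLBF $W$ and weight $\vartheta$. Let $N$ be a neighborhood of the origin on which $W=V$. The graph of $\vartheta$ over $\C\setminus N$ is compact, and it misses $\B$ by \eqref{eq:decrease} and \eqref{eq:cbf}. Its complement $\U$ is thus a neighborhood of $\B$. The function $W$ is a CLBF for every system with conflict set in $\U$, so (b) fails.
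\end{proof}

Theorem~\ref{thm:main} decides the two basic kinds of test.

\begin{corollary}[Compatibility on a Set]\label{cor:set}
Let Assumption~\ref{ass:regular} hold, let $S\subset\C\setminus\{0\}$ be compact, and suppose that some system passes $S\times[0,1]$. This test is sound if and only if $\partial\C\subset S$.
\end{corollary}

\begin{proof}
If $\partial\C\subset S$, no chain can start. If $x\in\partial\C\setminus S$, the component containing $\{x\}\times[0,1]$ is a chain with $r=0$.
\end{proof}

The sufficiency in Corollary~\ref{cor:set} is the boundary compatibility condition of~\cite{quartz,liu}. The next corollary shows that the joint-level-set condition of~\cite{wang}, taken componentwise, is forced.

\begin{corollary}[State-Dependent Weights]\label{cor:weight}
Let Assumption~\ref{ass:regular} hold. Let $\vartheta:\C\to[0,1]$ be continuous, equal to $0$ near the origin and equal to $1$ on $\partial\C$, with $\{\vartheta>0\}$ connected. Suppose that some system satisfies
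\begin{equation}\label{eq:weighted}
    \omega_{\vartheta(x)}\,g(x)=0\implies\omega_{\vartheta(x)}\,f(x)<0,\quad x\in\C\setminus\{0\}.
\end{equation}
Then all systems satisfying \eqref{eq:weighted} have a continuous safe stabilizer if and only if $\vartheta$ is constant on every $\Sigma_x$.
\end{corollary}

\begin{proof}
By \eqref{eq:clf}, condition \eqref{eq:weighted} means passing the test $\T$ given by the graph of $\vartheta$ over the closure of $\{\vartheta>0\}$. In the complement of $\T$, the set $\U_0:=\{(x,\theta):\theta<\vartheta(x)\}$ is connected, open and closed, so it is a component. It contains all points of the complement over $\partial\C$, and none with $\theta=1$. Every other component reaches $\theta=1$ along a vertical segment. Hence a chain exists exactly when there is an arrow from $\U_0$ to another component. By \eqref{eq:jump}, this happens exactly when $\vartheta(x')<\vartheta(x)$ for some $x$ and some $x'\in\Sigma_x$.
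\end{proof}

Every system satisfying \eqref{eq:weighted} has a feedback without undesired equilibria. Indeed, Sontag's formula applied to $\omega_\vartheta f$ and $\omega_\vartheta g$ gives a feedback, continuous on $\C\setminus\{0\}$, with $\omega_\vartheta(f+gu)<0$ there. This closed loop has no nonzero equilibrium, points strictly inward on $\partial\C$, and is locally asymptotically stable. The counterexamples behind Corollary~\ref{cor:weight} therefore do not fail because of an unavoidable equilibrium.

\section{An Example}\label{sec:example}

\begin{example}[A Perturbed Power-Type Weight]\rm
In $\R^3$, let $e:=(1,0,0)$ and
\begin{equation*}
    V(x):=|x|^2,\qquad h(x):=4-|x-e|^2.
\end{equation*}
The set $\M$ is the complement of the $x_1$-axis. Each joint level set is either a circle about this axis or a point on it. Hence Assumption~\ref{ass:regular} holds, and the joint level sets are connected. For $|\epsilon|<1/2$, consider
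\begin{equation}\label{eq:example}
    \kappa_\epsilon(x):=(1+\epsilon x_2)\,\frac{\max\{V(x)-1/4,\,0\}}{h(x)}.
\end{equation}
For $\epsilon=0$, this is the power-type weight $V/h$ of~\cite{wang}, modified to vanish near the origin. We have $|x_2|\le2$ on $\C$ and $V\ge1$ on $\partial\C$. So $\vartheta:=\kappa_\epsilon/(1+\kappa_\epsilon)$ extends continuously by $1$ to $\partial\C$. The set $\{\vartheta>0\}=\C\cap\{|x|>1/2\}$ is connected.

The conflicts of $\dot x=u$ are the zeros of $\omega_\theta=2(x-\theta e)^\top$, that is, the pairs $(\theta e,\theta)$ with $0<\theta\le1$. At these states $x_2=0$ and $h\ge3$, so $\vartheta\le\theta^2/3<\theta$. Thus $\dot x=u$ satisfies \eqref{eq:weighted}, and Corollary~\ref{cor:weight} applies.

For $\epsilon=0$, every system satisfying \eqref{eq:weighted} has a composite CLBF. For every $\epsilon\ne0$, however small, $\vartheta$ varies along the circles. Proposition~\ref{prop:obstruction} then gives a smooth system that equals $\dot x=u$ outside a set of arbitrarily small volume. This system has the CLF $V$ and the CBF $h$, satisfies \eqref{eq:weighted}, and has a safe feedback without undesired equilibria. Yet no continuous static feedback stabilizes it safely.
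\hfill$\blacktriangle$
\end{example}

\section{Conclusion}\label{sec:conclusion}

For generic smooth CLF--CBF pairs with a compact safe set in dimension at least three, we classified the compatibility tests that guarantee a continuous safe stabilizer. Among tests that some system passes, they are those whose complement contains no conflict chain. Each of them already yields a CLBF that is locally of the form $F(V,h)$, and globally of that form when the joint level sets are connected. In this sense, the composite form loses nothing that such a test can certify.

The result concerns guarantees for all control-affine systems. An individual system may have a CLBF for reasons that its conflict set does not record. Our counterexamples use input matrices that vanish at some states, so tests intended only for input matrices of constant rank are not classified. Unbounded safe sets, tests that reach the origin, several barriers, and dynamic or discontinuous feedback are also not covered.

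\end{document}
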